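\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{The Sample--Communication Frontier of Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative PAC learning, $k$ players can learn separately without communicating, or they can broadcast a small training set and reduce their total sample size by a factor of nearly $k$. We determine the optimal tradeoff between these two options, including the leading constants. For classes of $2^d$ hypotheses over $b$-bit instances, with $d\ll b\le 2^{o(d)}$, the worst-case sample complexity with $C\le db$ bits of communication is $(1-C/(db)+o(1))\,kd/(2\epsilon)$. Thus raw examples are asymptotically optimal messages, and $o(db)$ bits of models, gradients or other summaries save only a vanishing fraction of the samples. For parities on $d$ bits and $C\le d^2/2$, the answer is $(1-\sqrt{2C}/d+o(1))\,kd/(2\epsilon)$. The lower bounds allow unrestricted interaction, adaptive sampling and improper personalized classifiers. They extend to classification noise.
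\end{abstract}

\section{Introduction}

In the collaborative PAC model of Blum, Haghtalab, Procaccia and Qiao \cite{BHPQ}, $k$ \emph{players} sample from different distributions, all labeled by one unknown target. In the \emph{personalized} setting, each player must finish with a classifier of error at most $\epsilon$ on its own distribution. The \emph{overhead} of a protocol is its total sample size divided by the sample size that a single player needs.

Blum, Heinecke and Reyzin \cite{BHR} asked what a small overhead costs in communication, and compared two ways to operate. Learning separately has overhead about $k$ and needs no communication. Their boosting protocol has polylogarithmic overhead and broadcasts $\tilde O(d)$ labeled examples. This leaves open whether the examples are needed, and what a smaller budget can buy. The question matters because an example, such as a hospital record, can be much longer than a model. A hypothesis in a class of size $2^d$ takes $d$ bits to write down, whereas $d$ examples of $b$ bits each take $db$. One would like to obtain the statistical benefit by exchanging only models or short summaries, as in federated learning.

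We show that this is impossible in general, and we find the exact rate at which bits can be traded for samples. With a budget of $C$ bits, the optimal overhead is, up to an additive $o(k)$,
\[
k\Big(1-\frac{C}{db}\Big)\ \text{ for the hardest classes when } b\gg d,
\qquad
k\Big(1-\frac{\sqrt{2C}}{d}\Big)\ \text{ for parities on $d$ bits}.
\]
The first curve is attained by broadcasting uncompressed examples. Its endpoint $db$ remains a sharp threshold for instances as short as $b\gg\log d$: with $1\%$ fewer bits the overhead is $\Omega(k)$, and with $1\%$ more it is logarithmic. In particular, the communication of the protocol in \cite{BHR} is optimal up to logarithmic factors, even among protocols that only halve the overhead. To our knowledge, these are the first communication lower bounds for personalized collaborative PAC learning.

The main obstacle is that the task can be solved with no communication at all. A lower bound must therefore account for samples and bits together, while the players choose how much to sample in response to one another. Moreover, the players' data are highly redundant, so the usual reduction that splits them into two groups gives nothing: either group can identify the target. Our proof follows the posterior on the target through all of its scales of concentration, and charges all of these scales to the same $C$ bits.

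We work in the personalized setting throughout. The Appendix contains two deferred proofs and the consequence for centralized learning.

\section{Previous work}

The sample complexity of noiseless collaborative learning was studied in \cite{BHPQ,CZZ,NZ}, with communication treated as free. The closest work to ours is the following upper bound.

\begin{theorem}[\cite{BHR}]\label{thm:bhr}
Let $H$ have VC-dimension $d$, and let $k\ln k=O(d)$. Noiseless personalized learning is possible with $\tilde O(\log(k)\,d/\epsilon)$ samples, while communicating $\tilde O(\log(k)\,d\log(1/\epsilon))$ examples and $\tilde O(k\log(d)\log(1/\epsilon))$ further bits.
\end{theorem}

Under classification noise of constant rate and with free communication, Hanashiro, Shetty and Jaillet \cite{HSJ} show that the worst-case sample complexity is $\tilde\Theta(d/\epsilon+k\min\{1/\epsilon^2,d/\epsilon\})$. We use this as our benchmark for noisy labels.

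Communication lower bounds are known for distributed learning, where a classifier must be accurate on the \emph{other} players' data \cite{BBFM,KLMY,FMM}. Balcan, Blum, Fine and Mansour \cite{BBFM} point out a gap between their general bounds of $\Omega(d)$ and $O(d^2)$ bits for $d$-bit instances. They also show that two players need $\Omega(d^2)$ bits to learn parities properly, but only $O(d)$ bits to learn them improperly. Quadratic bounds for two-party linear algebra appear in \cite{SW}. Lower bounds for distributed estimation, such as \cite{BGMNW,SVW,DS}, fix the number of samples on each machine in advance. In our model a player may draw enough samples to solve its own problem.

The product $db$ is familiar from memory--sample tradeoffs, beginning with Raz's theorem for parities \cite{Raz} and its extensions to other classes \cite{GRT,BOY}, to several passes \cite{LTWY,passes}, and to blocks of examples \cite{blocks}. We borrow from that literature the idea of stopping a computation when the posterior or a likelihood ratio first becomes large. Our contributions are the accounting across scales, which gives the sharp constants, and the passage to the total number of adaptively drawn samples. Our upper bounds use the halving algorithm \cite{L88}, its distributed implementation \cite{BBFM}, its randomized version \cite{CFHHSW}, and online-to-batch conversion \cite{L89}.

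\section{Background}

Logarithms are in base $2$, $f\ll g$ means $f=o(g)$, and $z_+=\max\{z,0\}$. The instance space is $X=\{0,1\}^b$. The class $H$ contains at most $2^d$ functions $X\to\{0,1\}$, so its VC-dimension is at most $d$. We write $\PAR_d$ for the class of parities $x\mapsto\langle w,x\rangle$ on $\F_2^d$.

Player $i$ can draw examples $(x,h^*(x))$ with $x\sim D_i$, where $D_i$ and $h^*\in H$ are unknown. With classification noise of rate $\eta<1/2$, each label is flipped independently with probability $\eta$. Unless stated otherwise, $\eta=0$. A protocol must, with probability at least $1-\delta$, leave every player $i$ with a classifier $f_i$ such that
\[
\err_{D_i}(f_i)=\Pr_{x\sim D_i}[f_i(x)\ne h^*(x)]\le\epsilon .
\]
The classifiers need not belong to $H$ and need not be announced.

As in \cite{BHR}, communication takes place on a blackboard. The players have public and private randomness and unlimited computing power. The contents of the board and the public randomness determine whether another bit will be written, and by whom. Players may draw samples adaptively before each of their bits and after communication ends. A center without data can be simulated by the players, so its messages are free. A protocol has \emph{budget} $C$ if it always writes at most $C$ bits, and \emph{sample complexity} $m$ if the players always draw at most $m$ samples in total. Let $m(H,C)$ be the smallest sample complexity achievable with budget $C$, and let $m_{\max}(C)$ be its maximum over all classes $H$ as above.

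Let $\Ent$ be the binary entropy function, and put $\kappa=1-\Ent(\eta)$. Then $\kappa=1$ in the noiseless case, and in general
\begin{equation}\label{eq:kappa}
\frac{(1-2\eta)^2}{2\ln 2}\le\kappa\le(1-2\eta)^2 .
\end{equation}
For the noisy baseline we use a classical bound.

\begin{theorem}[\cite{AL,Laird}]\label{thm:laird}
Let $H$ be finite and let the noise rate be $\eta<1/2$. A hypothesis minimizing disagreements on $O\big(\log(|H|/\delta)/(\epsilon(1-2\eta)^2)\big)$ examples has error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\section{Personalized learning on a communication budget}

Our main result is the following. Table~\ref{tab:summary} places it between the two known operating points.

\begin{theorem}\label{thm:main}
Fix $c\in[0,1]$ and $\delta\in(0,1/3]$. Let $d\to\infty$, and let $k$, $b$ and $\epsilon\le1/8$ vary with $d$ so that $\log d\ll k\le d$, $\log d\ll b$ and $\log b\ll d$.
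\begin{enumerate}
\item[(a)] If $d\ll b$, then
\[
m_{\max}(c\,db)=(1-c+o(1))\,\frac{kd}{2\epsilon}.
\]
\item[(b)] For every $b$ in the stated range,
\[
(1-c-o(1))\,\frac{kd}{18\epsilon}\le m_{\max}(c\,db)\le(1-c+o(1))\,\frac{kd}{2\epsilon}.
\]
\item[(c)] For parities,
\[
m\big(\PAR_d,\ c\,d^2/2\big)=(1-\sqrt c+o(1))\,\frac{kd}{2\epsilon}.
\]
\end{enumerate}
\end{theorem}

For the hard class in (a), and for parities, a single player needs $(1+o(1))\,d/(2\epsilon)$ samples. This gives the overheads quoted in the Introduction. The restrictions on $k$ serve only to make the upper and lower bounds meet. Our lower bounds are non-asymptotic and hold for every $k$.

\begin{table}[t]
\centering
\caption{Samples and bits for personalized learning. The constants shown are those of the leading term.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|}
\cline{2-3}
 & \textbf{Sample complexity} & \textbf{Bits communicated}\\ \cline{2-3}
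Baseline & $kd/(2\epsilon)$ & $0$\\ \cline{2-3}
Optimal for the hardest class ($b\gg d$) & $(1-c)\,kd/(2\epsilon)$ & $c\,db$\\ \cline{2-3}
Optimal for parities ($b=d$) & $(1-\sqrt c)\,kd/(2\epsilon)$ & $c\,d^2/2$\\ \cline{2-3}
Boosting \cite{BHR} & $\tilde O(d/\epsilon)$ & $\tilde O(db)$\\ \cline{2-3}
\end{tabular}
\end{table}

We first give the protocols, which are simple. The rest of the section proves that they cannot be improved.

\subsection{Sample complexity of a single player}

We need a learner with the right leading constant, whose cost depends on how much its sample shrinks the version space. If a set $V\ni h^*$ is reduced to $V'$ by keeping only the hypotheses consistent with a training sample, we call $\log(|V|/|V'|)$ the \emph{drop}. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:learn}
Let $\alpha\in(0,1]$ and $\delta'\in(0,1/3]$. There is a procedure $\texttt{LEARN}(V,n)$ that, given $V\ni h^*$ and $n\ge0$, draws a training sample and a validation sample of total size
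\[
M(n)=(1+\alpha)^3\frac{n}{2\epsilon}+O\Big(\frac{\ln(1/(\alpha\delta'))}{\alpha^2\epsilon}\Big)
\]
and returns a classifier. With probability at least $1-\delta'$, either the drop exceeds $n$ or the classifier has error at most $\epsilon$.
\end{lemma}

\subsection{Protocols that attain the frontier}

Both protocols take an integer $s\in[0,d]$, the number of bits about the target that each player is spared from learning. We set $\delta'=\delta/(d+2k)$.

\begin{algorithm}[t]
\caption{Posting examples}\label{alg:general}
$U\leftarrow H$\;
\For{$i=1,\dots,k$}{
\While{player $i$ has no classifier and fewer than $s$ examples have been posted}{
Draw $\lceil\ln(1/\delta')/\epsilon\rceil$ examples from $D_i$\;
\eIf{the majority vote of $U$ errs on one of them}{
Write $1$ and that labeled example, and remove the inconsistent hypotheses from $U$\;
}{
Write $0$, and let $f_i$ be the majority vote of $U$\;
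}}
\lIf{player $i$ has no classifier}{$f_i\leftarrow\texttt{LEARN}(U,d-s)$}
}
\end{algorithm}

\begin{proposition}\label{prop:general}
Algorithm~\ref{alg:general} learns any $H$ with budget $s(b+2)+k$ and sample complexity
\[
kM(d-s)+(s+k)\lceil\ln(1/\delta')/\epsilon\rceil .
\]
In particular, budget $d(b+2)+k$ allows sample complexity $O((d+k)\ln((d+k)/\delta)/\epsilon)$.
\end{proposition}

\begin{proof}
There are at most $s+k$ tests, and each accepts a classifier of error above $\epsilon$ with probability at most $\delta'$. Each posted example removes at least half of $U$. Hence $|U|\le2^{d-s}$ whenever \texttt{LEARN} is called, and the drop cannot exceed $d-s$. A union bound gives correctness, and the costs follow by counting. For the last claim, take $s=d$ and $\alpha=1$.
\end{proof}

For parities there is a better message than an example. A player whose sample has large rank can deduce an equation with a short description. A player whose sample has small rank needs no help.

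\begin{algorithm}[t]
\caption{Posting short equations}\label{alg:parity}
Let $Z$ be the span of the posted vectors, and $U$ the set of parities consistent with their labels\;
\For{$i=1,\dots,k$}{
$f_i\leftarrow\texttt{LEARN}(U,d-s+\lceil\alpha d\rceil)$\;
Let $W$ be the span of $Z$ and the training instances\;
\If{$\dim W-\dim Z>d-s+\lceil\alpha d\rceil$}{
\While{$\dim W-\dim Z>d-s$}{
Let $B$ be a publicly agreed subspace of dimension $s-\dim Z$ with $B\cap Z=\{0\}$\;
Write $1$, the coordinates in $B$ of a nonzero $x\in W\cap B$, and its label. Update $Z$ and $U$\;
}
$f_i\leftarrow\texttt{LEARN}(U,d)$\;
}
Write $0$\;
}
\end{algorithm}

\begin{proposition}\label{prop:parity}
Algorithm~\ref{alg:parity} learns $\PAR_d$ with budget $s(s+5)/2+k$ and sample complexity
\[
kM(d-s+\lceil\alpha d\rceil)+M(d)/\alpha .
\]
\end{proposition}

\begin{proof}
Consider an iteration of the inner loop, with $j=\dim Z$. Since $d\ge\dim W>d-s+j$, we have $j<s$ and $\dim W+\dim B>d$. Thus $x$ exists. The player knows its label by linearity, and posting it raises $\dim Z$ by one. The communication is at most $\sum_{j<s}(s-j+2)+k=s(s+5)/2+k$.

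The drop in a player's first call to \texttt{LEARN} is the initial value of $\dim W-\dim Z$. So each player keeps a classifier from a call whose drop is within its allowance. Lemma~\ref{lem:learn} and a union bound over at most $2k$ calls give correctness. A player who makes a second call posts more than $\alpha d$ equations, so there are at most $1/\alpha$ such players.
\end{proof}

\subsection{What a transcript can reveal}

We turn to the lower bounds. We allow a common noise rate $\eta$, since the proof is the same. Throughout, $C\ge1$ is an integer and $\delta\le1/3$.

\paragraph{Hard instances.}
Let $(h_\theta)_{\theta\in\Theta}$ be a list of $2^d$ hypotheses in $H$, possibly with repetitions, such that $h_\theta(0)=0$ for all $\theta$. The symbol $\E_\theta$ denotes the uniform average over $\Theta$.

A \emph{source family} consists of an integer $n\ge1$, a number $p\in(0,1]$, a set $\mathcal U\subseteq\F_2^n$, and a finitely supported distribution over \emph{sources}. A source $A$ specifies instances $x_A(u)$ for $u\in\mathcal U$ and vectors $A(\theta)\in\F_2^n$ for $\theta\in\Theta$, such that
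\[
h_\theta(x_A(u))=\langle u,A(\theta)\rangle .
\]
With probability $p$, the distribution $D_A$ returns $x_A(u)$ for a uniform $u\in\mathcal U$. We call such a draw \emph{informative}. Otherwise it returns the instance $0$.

In the hard instance, $\theta$ is uniform, the sources $A_1,\dots,A_k$ are independent of each other and of $\theta$, the target is $h_\theta$, and $D_i=D_{A_i}$. Player $i$'s sampling oracle is determined by $K_i=(A_i,A_i(\theta))$.

Say that $f$ \emph{fits} a pair $(A,y)$ if $p\Pr_u[f(x_A(u))\ne\langle u,y\rangle]\le\epsilon$. A successful player's classifier fits $K_i$. Let $\rho$ be an upper bound, over all $A$ and $f$, on the fraction of $y\in\F_2^n$ such that $f$ fits $(A,y)$.

Fix a protocol with budget $C$ and sample complexity $m$. Fix its public randomness so that it succeeds on the hard instance with probability at least $2/3$. Any pair $K=(A,y)$ defines an oracle, in which $x_A(u)$ has clean label $\langle u,y\rangle$. We will run the protocol on such oracles even when they are inconsistent with $H$. For this purpose, extend its behavior arbitrarily to histories that could not otherwise occur, keeping the budget and allowing each player at most $m$ draws.

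\paragraph{Likelihood ratios.}
Let $P_\theta$ be the law of $(A,A(\theta))$. Let $\nu$ be the law of $(A,y)$ with $y$ uniform and independent of $A$. For $g:\Theta\to[0,\infty)$, define
\[
Lg(A,y)=2^n\,\E_\theta\big[g(\theta)\one\{A(\theta)=y\}\big].
\]
Then, for every function $v$ on pairs,
\begin{equation}\label{eq:dual}
\E_\theta\big[g(\theta)\,\E_{K\sim P_\theta}v(K)\big]=\E_{K\sim\nu}\big[v(K)\,Lg(K)\big].
\end{equation}
If $g(\theta)>0$, then $Lg>0$ on the support of $P_\theta$. We interpret $1/Lg$ as $0$ where $Lg=0$.

Let $\Pi$ be the final transcript. For a node $\sigma$ of the protocol tree, let $a_i(\sigma,K)\in[0,1]$ be the probability that player $i$, with oracle $K$, writes its own bits of $\sigma$ when the other players write theirs. Given $K_1,\dots,K_k$, the protocol reaches $\sigma$ with probability $\prod_ia_i(\sigma,K_i)$. This is the usual rectangle property. Put
\[
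\bar a_i(\sigma)=\E_\nu\, a_i(\sigma,K),\qquad
P_0(\sigma)=\prod_i\bar a_i(\sigma),\qquad
F_i(\sigma,\theta)=\frac{\E_{P_\theta}a_i(\sigma,K)}{\bar a_i(\sigma)},\qquad
F=\prod_iF_i .
\]
Nodes with $P_0(\sigma)=0$ are never reached on the hard instance, and we omit them. Given $\theta$, the node $\sigma$ is reached with probability $P_0(\sigma)F(\sigma,\theta)$. Given both $\theta$ and that event, the $K_i$ are independent. We think of $\log F$ as the number of bits revealed about the target.

The price of these bits is governed by one property of the source family. Call a sequence $(j_1,\dots,j_q)$ \emph{admissible} if
\[
\E_{K\sim P_\theta}\prod_{t\in I}Lg_t(K)\le2^{1/k}
\]
for every $\theta$, every $I\subseteq\{1,\dots,q\}$, and all functions $0\le g_t\le2^{j_t}$ of mean at most $1$.

\begin{lemma}\label{lem:budget}
Let $(j_1,\dots,j_q)$ be admissible. Choose a set $I\subseteq\{1,\dots,q\}$ and functions $0\le g_{i,t}\le2^{j_t}$ of mean at most $1$, all depending arbitrarily on $(\theta,\Pi)$. For every event $G$ of positive probability,
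\[
\E\Big[\sum_{t\in I}\sum_{i=1}^k\log Lg_{i,t}(K_i)\ \Big|\ G\Big]\le C+1+\log\frac1{\Pr[G]} .
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and a leaf $\pi$. Since $a_i\le1$ and the $K_i$ are independent given $\theta$,
\[
\E\Big[\one\{\Pi=\pi\}\prod_i\prod_{t\in I}Lg_{i,t}(K_i)\ \Big|\ \theta\Big]\le(2^{1/k})^k=2 .
\]
There are at most $2^C$ leaves, so the double product has expectation at most $2^{C+1}$. Its expectation given $G$ is at most $2^{C+1}/\Pr[G]$. Apply Jensen's inequality.
\end{proof}

The next lemma is the main step. A protocol that reveals $J$ bits passes through every level $j\le J$ on the way. The posterior at level $j$ contributes about $j$ to the left side of Lemma~\ref{lem:budget}, and these contributions add.

\begin{lemma}\label{lem:levels}
Let $j_1,\dots,j_q$ be integers in $[1,J]$. Suppose that the sequence $(j_t+\log(32CJ))_{t\le q}$ is admissible and that $\sum_t(j_t-5)>C+5$. Then
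\[
\Pr[F(\Pi,\theta)\ge2^J]<1/16 .
\]
\end{lemma}

\begin{proof}
Suppose that $G=\{F(\Pi,\theta)\ge2^J\}$ has probability at least $1/16$, and let $Q$ denote probability conditioned on $G$. Fix a level $j\in[1,J]$. On $G$, let $S$ be the shortest prefix of $\Pi$ with $F(S,\theta)\ge2^j$. It is nonempty because $F=1$ at the root. When $Q(S=\sigma)>0$, let $g_\sigma$ be the density of $\theta$ under $Q(\cdot\mid S=\sigma)$, relative to the uniform distribution. We write $\sigma^-$ for the parent of $\sigma$.

\emph{The density is usually bounded.} The event $S=\sigma$ requires that $\sigma^-$ is reached and that $F(\sigma^-,\theta)<2^j$. Hence
\[
g_\sigma(\theta)\,Q(S=\sigma)\le16\cdot2^jP_0(\sigma^-)\qquad\text{for all }\theta .
\]
Call $\sigma$ \emph{heavy} if $Q(S=\sigma)\ge P_0(\sigma^-)/(2CJ)$. A heavy node has $g_\sigma\le32CJ\cdot2^j$. The values of $P_0$ at any one depth sum to at most $1$, so $\sum_\sigma P_0(\sigma^-)\le2C$. Therefore $Q(S\text{ is heavy})\ge1-1/J$.

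\emph{The density favors the players' oracles.} For heavy $\sigma$ and $g_\sigma(\theta)>0$, let
\[
\psi_i(\sigma,\theta)=\E\Big[\frac1{Lg_\sigma(K_i)}\ \Big|\ \theta,\ \sigma\text{ is reached}\Big]
=\frac{\E_{P_\theta}[a_i(\sigma,K)/Lg_\sigma(K)]}{\E_{P_\theta}a_i(\sigma,K)} .
\]
This expectation is not conditioned on $G$. By \eqref{eq:dual},
\[
\E_\theta[g_\sigma F_i\psi_i]
=\frac{\E_\theta\big[g_\sigma(\theta)\,\E_{P_\theta}[a_i(\sigma,K)/Lg_\sigma(K)]\big]}{\bar a_i(\sigma)}\le1 .
\]
Jensen's inequality gives $\E_Q[\log F_i+\log\psi_i\mid S=\sigma]\le0$. We sum over $i$ and use $F(S,\theta)\ge2^j$ to get
\begin{equation}\label{eq:psi}
\E_Q\Big[-\sum_i\log\psi_i(S,\theta)\ \Big|\ S=\sigma\Big]\ge j\qquad\text{for every heavy }\sigma .
\end{equation}

For $(\sigma,\theta)$ in the support of $(S,\theta)$ under $Q$, put
\[
R_{\sigma,\theta}=\prod_i\frac1{\psi_i(\sigma,\theta)\,Lg_\sigma(K_i)}
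\]
if $\sigma$ is heavy, and $R_{\sigma,\theta}=1$ otherwise. By conditional independence, $R_{\sigma,\theta}$ has mean $1$ given the event that the target index is $\theta$ and $\sigma$ is reached. These events are disjoint, because each $\sigma$ is a first crossing of level $j$ for its $\theta$. Thus $\E[\one_GR_{S,\theta}]\le1$. It follows that $\E_QR_{S,\theta}\le16$ and $\E_Q\log R_{S,\theta}\le4$. Together with \eqref{eq:psi}, this yields
\begin{equation}\label{eq:level}
\E_Q\Big[\one\{S\text{ is heavy}\}\sum_i\log Lg_S(K_i)\Big]\ge j\Big(1-\frac1J\Big)-4\ge j-5 .
\end{equation}

\emph{Adding the levels.} Carry out this construction for each level $j_t$. Let $I$ be the set of $t$ whose crossing node is heavy, with $I$ empty outside $G$. For $t\in I$, let $g_{i,t}$ be the density at that node. All of these are determined by $(\theta,\Pi)$. Lemma~\ref{lem:budget} and \eqref{eq:level} give $\sum_t(j_t-5)\le C+1+4$, a contradiction.
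\end{proof}

\subsection{From transcripts to samples}

The transcript may still reveal almost $J$ bits about the target, and a player can try to steer the conversation toward the bits it needs. We now show that the players gain little from this. Their combined gain is only about $C/q$ bits, and the rest must come from their own samples.

\begin{lemma}\label{lem:samples}
Suppose that $\Pr[F(\Pi,\theta)\ge2^J]\le1/16$, and that the sequence of $q\ge1$ copies of $J+\log(16k)$ is admissible. Then $\mu=p\kappa m$ satisfies
\[
\mu+\sqrt{6\mu}\ \ge\ k\Big(\log\frac1\rho-2\Big)-\frac{C+2}{q}.
\]
\end{lemma}

\begin{proof}
Write $F_{-i}=\prod_{l\ne i}F_l$. For each $\theta$ we have $\sum_\pi P_0(\pi)F_{-i}(\pi,\theta)\le1$, since the terms are the transcript probabilities when $K_i\sim\nu$ and the other oracles have law $P_\theta$. Hence $\Pr[F_i(\Pi,\theta)\le1/(16k)]\le1/(16k)$.

Let $G$ be the event that all players succeed and that $F_{-i}(\Pi,\theta)\le16k2^J$ for all $i$. Then $\Pr[G]\ge2/3-1/16-1/16>1/2$. Define
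\[
z_i(\pi)=\E_\theta F_{-i}(\pi,\theta),\qquad
g_i^\pi(\theta)=\frac{F_{-i}(\pi,\theta)\,\one\{F_{-i}(\pi,\theta)\le16k2^J\}}{1+z_i(\pi)} .
\]
The function $g_i^\pi$ has mean at most $1$ and is bounded by $16k2^J$. Using it $q$ times in Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:help}
\sum_i\E\big[\log Lg_i^\Pi(K_i)\mid G\big]\le\frac{C+2}q .
\end{equation}

\emph{The contribution of samples.} Give an informative draw the weight $2(1-\eta)$ if its label is not flipped, and $2\eta$ if it is. Give every other draw the weight $1$. Let $\Lambda_i$ be the product of the weights of player $i$'s draws. This is the likelihood ratio of its record of draws, including the choices of $u$, against an oracle whose informative labels are fair coins.

Run player $i$ alone with oracle $K=(A,y)$, supplying the other players' bits from a leaf $\pi$, and set
\[
v_i(\pi,K)=\E\big[\Lambda_i^{-1}\,\one\{\text{it writes its bits of }\pi,\text{ and }f_i\text{ fits }K\}\big].
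\]
By a change of measure, $v_i(\pi,K)$ is at most the probability of the same event under fair-coin labels. This also holds when $\eta=0$, where some fair-coin records have real probability zero. Under fair-coin labels, the player's bits and classifier do not depend on $y$. Averaging over $y$, and then over $A$, therefore gives
\[
\E_\nu\, v_i(\pi,K)\le\rho\,a_i^*(\pi),
\]
where $a_i^*(\pi)$ is the probability that player $i$ writes its bits of $\pi$ with a random source and fair-coin labels. By the rectangle property and \eqref{eq:dual},
\begin{align*}
\E\Big[\frac{\one_G}{\Lambda_i\,Lg_i^\Pi(K_i)}\Big]
&\le\sum_\pi\Big(\prod_{l\ne i}\bar a_l(\pi)\Big)(1+z_i(\pi))\,
\E_\theta\Big[g_i^\pi(\theta)\,\E_{P_\theta}\frac{v_i(\pi,K)}{Lg_i^\pi(K)}\Big]\\
&\le\rho\sum_\pi a_i^*(\pi)\Big(\prod_{l\ne i}\bar a_l(\pi)\Big)(1+z_i(\pi))\ \le\ 2\rho .
\end{align*}
For the last step, split the sum according to the terms $1$ and $z_i$. Both parts are sums of transcript probabilities in an experiment where player $i$ has fair-coin labels. In the first, the other oracles are independent with law $\nu$. In the second, they have law $P_\theta$ for a common uniform $\theta$.

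Conditioning on $G$ and applying Jensen's inequality gives
$\E[\log\Lambda_i+\log Lg_i^\Pi(K_i)\mid G]\ge\log(1/\rho)-2$. With \eqref{eq:help}, we obtain
\begin{equation}\label{eq:need}
\E\Big[\sum_i\log\Lambda_i\ \Big|\ G\Big]\ge k\Big(\log\frac1\rho-2\Big)-\frac{C+2}q .
\end{equation}

\emph{Counting draws.} List all draws in the order in which they occur. Then $\sum_i\log\Lambda_i=Y_1+\dots+Y_\tau$, where $\tau\le m$ is a stopping time and the log-weights $Y_t$ are i.i.d., each independent of the past. We have $\E Y_t=p\kappa$. The inequality $z\ln^2z\le(z-1)^2$ and \eqref{eq:kappa} give
\[
\E Y_t^2\le p(1-2\eta)^2/\ln^22\le3p\kappa .
\]
So the stopped martingale $N=\sum_{t\le\tau}(Y_t-p\kappa)$ has $\E N^2\le3\mu$, and $\E[N\mid G]\le\sqrt{\E N^2/\Pr[G]}\le\sqrt{6\mu}$. The left side of \eqref{eq:need} is therefore at most $\mu+\sqrt{6\mu}$.
\end{proof}

\subsection{Optimality of the protocols}

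One construction covers both parities and the worst case for long instances. Let $b\ge d\ge2$ and $\ell=b-d$. Call a list $(w_\theta)$ of $2^d$ vectors in $\F_2^b$ \emph{spread} if every affine subspace of dimension $r$ contains at most $6b^2\,2^{(r-\ell)_+}$ of its entries. We use the same word for the class of parities $h_\theta(x)=\langle w_\theta,x\rangle$.

The class $\PAR_d$ is spread, with $\ell=0$. Spread classes exist for every $b\ge d$. To see this, choose the $w_\theta$ independently and uniformly. The number that fall in a fixed affine subspace of dimension $r$ is binomial with mean $2^{r-\ell}$. By the Chernoff bound, it exceeds the allowed value with probability at most $2^{-6b^2}$. There are at most $2^{b(b+1)}$ affine subspaces, so a union bound applies.

\begin{theorem}\label{thm:spread}
Let $H$ be spread, $k\ge1$, $C\ge1$, $\epsilon\le1/4$ and $\delta\le1/3$. Let $s>0$ solve
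\[
s(b-d)+s^2/2=C .
\]
At noise rate $\eta$, every protocol with budget $C$ has sample complexity
\[
m\ \ge\ \frac{k(d-s)-O\big(s\sqrt k+\sqrt{kd}+k\log(kb)\big)}{2\epsilon\kappa},
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Put
\[
J=\lceil s\rceil+11,\qquad \Delta=\lceil s/\sqrt k\rceil,\qquad n=d-J-\Delta-2\lceil\log(32kb^3)\rceil .
\]
If $n<1$, the claimed bound is nonpositive. So assume $n\ge1$. Then $J,\Delta\le d$ and $C\le db$, and hence $32CJ\le32b^3$.

\emph{The source family.} A source is a uniform matrix $A\in\F_2^{n\times b}$. Let $\mathcal U=\F_2^n$, $x_A(u)=A^{\top}u$, $A(\theta)=Aw_\theta$, and $p=2\epsilon(1+1/d)$. If $f$ fits $(A,y)$, then the Fourier coefficient of $u\mapsto(-1)^{f(A^\top u)}$ at $y$ is at least $1-2\epsilon/p=1/(d+1)$. By Parseval's identity we may take $\rho=(d+1)^22^{-n}$.

\emph{Admissibility.} We claim that a sequence of length $q\le b$ is admissible if
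\begin{equation}\label{eq:adm}
j_t+(t-1-\ell)_+\le d-n-\log(12kb^3)\qquad\text{for all }t .
\end{equation}
Expand $\prod_{t\in I}Lg_t$ as an average over independent uniform indices $\theta_t$. The probability that $Aw_{\theta_t}=Aw_\theta$ for all $t\in I$ is $2^{-nr}$, where $r$ is the rank of the differences $w_{\theta_t}-w_\theta$. Let $\chi_t$ indicate that $w_{\theta_t}$ lies in the affine hull of $w_\theta$ and the $w_{\theta_{t'}}$ with $t'\in I$, $t'<t$. Then $|I|-r=\sum_{t\in I}\chi_t$, so
\[
\E_{P_\theta}\prod_{t\in I}Lg_t=\E_{(\theta_t)}\prod_{t\in I}g_t(\theta_t)\,2^{n\chi_t}.
\]
Average out the indices from last to first. The hull defining $\chi_t$ has dimension at most $t-1$. By \eqref{eq:adm}, index $t$ thus contributes a factor of at most
\[
1+2^{\,n+j_t-d}\cdot6b^2\,2^{(t-1-\ell)_+}\le1+\frac1{2kb}.
\]
The product is at most $e^{1/(2k)}\le2^{1/k}$, as claimed.

\emph{Applying the lemmas.} Take $q=\ell+J$ and $j_t=J-(t-1-\ell)_+$. These levels are $\ell$ copies of $J$, followed by $J,J-1,\dots,1$. They satisfy \eqref{eq:adm} after adding $\log(32CJ)$. Also,
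\[
\sum_t(j_t-5)=\ell(J-5)+\frac{J(J-9)}2\ge\ell s+\frac{(s+11)(s+2)}2>C+5 .
\]
So Lemma~\ref{lem:levels} applies. The sequence of $\ell+\Delta$ copies of $J+\log(16k)$ also satisfies \eqref{eq:adm}, and
\[
\frac{C+2}{\ell+\Delta}\le s+\frac{s^2}{2\Delta}+2=O(s\sqrt k+1).
\]
Since $k\Delta\le s\sqrt k+k$, Lemma~\ref{lem:samples} gives
\[
\mu+\sqrt{6\mu}\ge k(d-s)-O\big(s\sqrt k+k\log(kb)\big).
\]
Hence $\min\{\mu,kd\}$ is at least the right side minus $\sqrt{6kd}$. Finally, $2\epsilon\kappa m=\mu/(1+1/d)\ge\min\{\mu,kd\}-k$.
\end{proof}

For short instances we use a random class instead. It loses a constant factor in the number of samples, but keeps the sharp constant in the number of bits. The proof is in Appendix B.

\begin{theorem}\label{thm:short}
Let $k\ge1$, $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/3$. Suppose that $q=b-\lceil\log(192k^2d^3b)\rceil\ge1$. There is a class of at most $2^d$ functions on $\{0,1\}^b$ with the following property. At noise rate $\eta$, every protocol with budget $C\ge1$ has sample complexity
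\[
m\ \ge\ \frac{k(d-s)-O\big(s+\sqrt{kd}+k\log(kdb)\big)}{18\epsilon\kappa},\qquad\text{where }s=C/q .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds take $\alpha=k^{-1/4}$, so that $M(n)=(n+o(d))/(2\epsilon)$ uniformly for $n\le2d$. If $c=0$, every player runs $\texttt{LEARN}(H,d)$. Otherwise, the budgets allow $s=(c-o(1))d$ in Proposition~\ref{prop:general} and $s=(\sqrt c-o(1))d$ in Proposition~\ref{prop:parity}. The remaining terms in those propositions are $O(d\log d/\epsilon)$ and $O(k^{1/4}d/\epsilon)$. Both are $o(kd/\epsilon)$.

For the lower bounds, round the budget up to a positive integer, which can only help the protocol. In (a), Theorem~\ref{thm:spread} applies with $s\le C/(b-d)=(c+o(1))d$. In (c), it applies with $s=\sqrt{2C}=(\sqrt c+o(1))d$. In (b), Theorem~\ref{thm:short} applies with $q=(1-o(1))b$, so $s=(c+o(1))d$. In each case the error terms in the numerator are $o(kd)$.
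\end{proof}

Taking $k=C=1$ in Theorem~\ref{thm:spread} and $\alpha=d^{-1/4}$ in Lemma~\ref{lem:learn} shows that the single-player sample complexity of a spread class is $(1+o(1))\,d/(2\epsilon)$, provided $\log b\ll d$. Theorem~\ref{thm:spread} then has the following consequence, which applies even to two players.

\begin{corollary}\label{cor:models}
Let $H$ be spread, let $\delta\le1/3$ be fixed, and let $\epsilon\le1/4$ and $\log(kb)\ll d$. Every protocol with budget $o(db)$ has overhead at least $(1-o(1))k$. In particular, this holds for $o(b/k)$ rounds in each of which every player broadcasts $O(d)$ bits, for example a hypothesis in $H$.
\end{corollary}

\begin{proof}
We have $C=s(b-d)+s^2/2\ge\min\{s,d\}^2\,b/(2d)$. So $C=o(db)$ implies $s=o(d)$, and all error terms in Theorem~\ref{thm:spread} are $o(kd)$.
\end{proof}

For instance, with $b=2^{\lceil\sqrt d\rceil}$, saving even $1\%$ of the samples takes communication superpolynomial in the size of the model, although $d$ raw examples give logarithmic overhead when $k\le d$.

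\section{Personalized learning on a communication budget with classification noise}

Suppose now that every player has noise rate $\eta$, and that this rate is known. Below the same communication thresholds, the baseline of learning separately is optimal up to a constant factor.

\begin{theorem}\label{thm:noise}
Under the assumptions of Theorem~\ref{thm:main}, fix $c<1$, and let $\eta<1/2$ vary arbitrarily with $d$. At noise rate $\eta$, both $m_{\max}(c\,db)$ and $m(\PAR_d,\,c\,d^2/2)$ are
\[
\Theta\Big(\frac{kd}{\epsilon(1-2\eta)^2}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, each player applies Theorem~\ref{thm:laird} with confidence parameter $\delta/k$. For the lower bound, apply Theorems~\ref{thm:spread} and~\ref{thm:short} as in the proof of Theorem~\ref{thm:main}, and use $\kappa\le(1-2\eta)^2$.
\end{proof}

At a constant noise rate, free communication allows $\tilde O(d/\epsilon+k/\epsilon^2)$ samples \cite{HSJ}. Limiting communication therefore increases the sample complexity by a factor of at least $\min\{k,d\epsilon\}$, up to logarithms.

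We have not determined the leading constant of the sample complexity under noise, or in the worst case when $b=O(d)$. We also leave open whether the logarithmic factors in Theorem~\ref{thm:bhr} are necessary when $d$ is the VC-dimension rather than $\log|H|$.

\appendix

\section*{Appendix A: Sample complexity of a single player}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
For a nonempty set $V$ of hypotheses, let $r_V(x)$ be the fraction that label $x$ by $1$. Define
\[
\phi(r)=\frac{\log(1-r)}{\log(r(1-r))}\quad(0<r<1),\qquad\phi(0)=0,\qquad\phi(1)=1,
\]
and let $f_{V,u}(x)=\one\{u<\phi(r_V(x))\}$ for $u\in[0,1)$. Put $\lambda=\ln(3/\delta')$.

The procedure draws
\[
T=\big\lceil(1+\alpha)^3(n/2+\lambda/\alpha)/\epsilon\big\rceil
\]
training examples $(x_t,y_t)$. Let $V_t$ be the subset of $V$ consistent with the first $t-1$ of them. The procedure forms $R=\lceil2\lambda/\alpha\rceil$ candidates $f_{V_t,u}$, each with independent uniform $t\le T$ and $u\in[0,1)$. It returns the candidate with the fewest mistakes on a fresh validation sample.

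Let $\xi_t=\Pr_u[f_{V_t,u}(x_t)\ne y_t]\in[0,1]$. Since $r(1-r)\le1/4$,
\[
\phi(r)\le\tfrac12\log\tfrac1{1-r}\qquad\text{and}\qquad1-\phi(r)\le\tfrac12\log\tfrac1r .
\]
Thus $\xi_t\le\frac12\log(|V_t|/|V_{t+1}|)$, and $\sum_t\xi_t$ is at most half the drop.

The mean of $\xi_t$ given the past is $\epsilon_t=\E_u\err(f_{V_t,u})$. The inequality $e^{-\alpha\xi}\le1-(1-e^{-\alpha})\xi$ on $[0,1]$ shows that
\[
\E\exp\Big((1-e^{-\alpha})\sum_t\epsilon_t-\alpha\sum_t\xi_t\Big)\le1 .
\]
We have $1-e^{-\alpha}\ge\alpha/(1+\alpha)$. So by Markov's inequality, with probability at least $1-\delta'/3$,
\[
\sum_t\epsilon_t\le(1+\alpha)\Big(\sum_t\xi_t+\lambda/\alpha\Big).
\]

Suppose that this holds and that the drop is at most $n$. Then a random candidate has expected error at most $\epsilon/(1+\alpha)^2$. It therefore has error at most $\epsilon/(1+\alpha)$ with probability at least $\alpha/(1+\alpha)\ge\alpha/2$. Some candidate has this property, except with probability $(1-\alpha/2)^R\le\delta'/3$.

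By the multiplicative Chernoff bounds, $O(\ln(R/\delta')/(\alpha^2\epsilon))$ validation examples rank every candidate of error at most $\epsilon/(1+\alpha)$ ahead of every candidate of error above $\epsilon$, except with probability $\delta'/3$. Adding the two sample sizes and the three failure probabilities proves the lemma.
\end{proof}

\section*{Appendix B: Short instances}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
\emph{The class.} Set $h_\theta(0)=0$, and choose all other values $h_\theta(x)$ independently and uniformly. Let $\beta=1/(4kd)$. We require that, for every $1\le r\le q$, any $r+1$ hypotheses with distinct indices all agree on at most a fraction $(1+\beta)2^{-r}$ of the nonzero instances. For a fixed tuple, the Chernoff bound shows that this fails with probability at most
\[
\exp\big(-\beta^2\,2^{b-1-q}/3\big)\le e^{-2db}.
\]
There are at most $b\,2^{db}<e^{2db}$ tuples, so such a class exists. Fix one.

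\emph{The source family.} Put
\[
J=\lceil s\rceil+11,\qquad n=d-J-\lceil\log(32kd^2b)\rceil-\lceil\log(4kb^2)\rceil .
\]
If $n<1$ there is nothing to prove. Otherwise $J\le d$ and $C\le db$, so $32CJ\le32d^2b$.

A source $A$ consists of independent uniform nonzero instances $x_1,\dots,x_n$. Let $\mathcal U$ be the standard basis of $\F_2^n$, with $x_A$ mapping its $l$th vector to $x_l$. Let $A(\theta)=(h_\theta(x_l))_{l\le n}$ and $p=8\epsilon$. The vectors $y$ for which a given $f$ fits $(A,y)$ form a Hamming ball of radius $n/8$. Since $1-\Ent(1/8)>4/9$, we may take $\rho=2^{-4n/9}$.

\emph{Admissibility.} We claim that $q$ copies of $j$ are admissible whenever $j\le d-n-\log(4kb^2)$. Expand the product as in the proof of Theorem~\ref{thm:spread}. This time let $\chi_t$ indicate that $\theta_t$ equals $\theta$ or an earlier index. The agreement property, with $r=|I|-\sum_{t\in I}\chi_t$, gives
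\[
\E_{P_\theta}\prod_{t\in I}Lg_t
\le(1+\beta)^n\,\E_{(\theta_t)}\prod_{t\in I}g_t(\theta_t)\,2^{n\chi_t}
\le(1+\beta)^n\big(1+b\,2^{\,n+j-d}\big)^q
\le e^{1/(2k)}\le2^{1/k}.
\]

\emph{Applying the lemmas.} The claim covers both $j=J+\log(32CJ)$ and $j=J+\log(16k)$. Since $q(J-5)\ge C+6q>C+5$, Lemma~\ref{lem:levels} applies with all $q$ levels equal to $J$. Lemma~\ref{lem:samples} then gives
\[
\mu+\sqrt{6\mu}\ge k(4n/9-2)-s-2,\qquad\text{where }\mu=8\epsilon\kappa m .
\]
Either $\mu\ge kd$ or $\sqrt{6\mu}\le\sqrt{6kd}$. In both cases,
\[
\mu\ge\tfrac49k(d-s)-O\big(s+\sqrt{kd}+k\log(kdb)\big).
\]
Dividing by $8\epsilon\kappa$ completes the proof.
\end{proof}

\section*{Appendix C: Centralized learning}

In centralized learning, all players must finish with the same classifier, and it must be accurate on every $D_i$. Such a protocol is also a personalized protocol. Hence Theorems~\ref{thm:spread} and~\ref{thm:short}, Corollary~\ref{cor:models}, and the lower bound in Theorem~\ref{thm:noise} apply to it unchanged. In particular, the $\tilde O(db)$ bits used by the noiseless centralized boosting protocol of \cite{BHR} are also optimal up to logarithmic factors.

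\end{document}
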